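# Three-Valued Stream Reasoning and a Star-Free Language outside Monotone TC⁰

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point semantics for stream logic programs of Antić (2020) fires a rule when its body holds in every completion of a three-valued stream. Ordinary answer set programs evaluate their bodies compositionally, in Kleene's logic. We show that the first kind of evaluation cannot be compiled into the second with polynomial size and constant depth. This holds already for a monotone body on finite streams that carry a clock, and even if unweighted threshold gates are allowed.

The reason is a lower bound for regular languages. We construct a monotone star-free language whose monotone unweighted threshold circuits of any fixed depth $d$ have size $2^{\Omega(n^{1/(2d+2)})}$. For polynomial size, depth $\Theta(\log n/\log\log n)$ is necessary and sufficient. We also prove that it is undecidable whether a given monotone star-free language belongs to monotone $\mathrm{AC}^0$, and likewise for monotone $\mathrm{TC}^0$. Both results transfer to translations of one-rule stream programs into ground programs with cardinality rules that have a unique answer set on each input.

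## 1. Introduction

Stream reasoning applies rules to data that varies over time. In the language LARS (Beck et al., 2018), the body of a rule is a temporal formula whose windows select parts of the stream. Antić (2020) gave a variant of LARS a constructive semantics, in the tradition of Fitting (2002) and Shen et al. (2014). Answer streams are derived bottom-up, and a rule fires once its body is true however the undecided atoms are eventually decided.

Ordinary programs use a simpler test: the body is evaluated connective by connective in Kleene's three-valued logic. Since translation into ordinary programs is a standard way to implement stream reasoning (Beck et al., 2017), one would like to rewrite every temporal body so that the two tests agree. In propositional logic such a rewriting always exists (Huffman, 1957; Reps et al., 2002). Godefroid and Huth (2005) studied the question for temporal logics. A compiler, however, can do more than rewrite formulas. It knows the length of the timeline, may perform arbitrary arithmetic on time points, and may introduce auxiliary atoms and counting aggregates. The appropriate model of its output is a family of threshold circuits.

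The most favourable case appears to be a body that is *semantically monotone*. Three-valued entailment then amounts to ordinary evaluation on the atoms derived so far, which takes constant depth and polynomial size. An exact Kleene evaluation, on the other hand, is the same thing as a *monotone* circuit (cf. Ikenmeyer et al., 2019). This leads to a question about regular languages: can a first-order property of words be monotone and still be hard for shallow monotone circuits?

Okol'nishnikova (1982) and Ajtai and Gurevich (1987) found monotone functions in $\mathrm{AC}^0$ that are not in monotone $\mathrm{AC}^0$. Yao (1989) and Håstad and Goldmann (1991) proved depth hierarchies for monotone threshold circuits. Chen et al. (2017) obtained exponential lower bounds against such circuits for a function in $\mathrm{AC}^0$, and Cavalar and Oliveira (2023) proved further separations. None of these results provides a single regular language that is hard for every constant depth.

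On the logical side, Kuperberg (2023) exhibited a monotone star-free language with no negation-free first-order definition, and proved that the existence of such a definition is undecidable for regular languages. His arguments concern formulas that see only the order of positions. His example has monotone circuits of depth two, because a circuit knows every position modulo three.

We prove the following. Throughout, threshold gates are unweighted, so weights have to be paid for by repeated wires.

1. A fixed monotone star-free language requires monotone threshold circuits of size $2^{\Omega(n^{1/(2d+2)})}$ at every fixed depth $d$. At polynomial size it requires depth $\Omega(\log n/\log\log n)$, the largest order possible for a monotone regular language (Theorem 4.7). To our knowledge, no monotone regular language, star-free or not, was previously known to lie outside monotone $\mathrm{TC}^0$.
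2. Membership of a monotone star-free language in monotone $\mathrm{AC}^0$, or in monotone $\mathrm{TC}^0$, is undecidable (Theorem 4.8). By contrast, membership of a regular language in $\mathrm{AC}^0$ is decidable (Barrington et al., 1992).
3. There is a one-rule stream program whose answer streams on clocked data have at most two levels, but whose polynomial-size translations with unique answer sets need $\Omega(\log n/\log\log n)$ levels. Whether a one-rule program has such translations with boundedly many levels is undecidable (Theorem 5.3).

We take two ideas from Kuperberg (2023): recording heights modulo a constant, and representing heights by successive configurations of a machine. Playing rows against columns is familiar from the depth hierarchy theorems, and the growth of the margin of a threshold gate is exploited by Chen et al. (2017). The new ingredient is a depth reduction that compares only *neighbouring* curves. It keeps the positive and negative instances within a distance of each other that does not depend on the depth, and this is what allows one finite automaton to serve for all depths.

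Section 2 relates stream formulas to words and circuits. Section 3 proves the combinatorial lower bound. Section 4 encodes it in star-free languages and derives the two main theorems. Section 5 applies them to level mappings.

## 2. Stream Formulas

### 2.1. Streams and Windows

A *stream* is a sequence $\mathbf I=I_1I_2\ldots$ of sets of atoms. Streams are ordered by pointwise inclusion. The *support* of $\mathbf I$ is the smallest interval containing all $t$ with $I_t\neq\emptyset$. We use the following part of the language of Antić (2020):
$$\alpha::=\top\mid p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\Diamond\alpha\mid\Box\alpha\mid\boxplus_{[l,r]}\alpha\qquad(l,r\in\mathbb N\cup\{\infty\}).$$
As in the running example of that paper, we allow $l>r$.

Formulas are evaluated in a stream at a time point $t$. An atom $p$ holds if $p\in I_t$. The formulas $\Diamond\alpha$ and $\Box\alpha$ hold if $\alpha$ holds at some, respectively every, point of the support. The formula $\boxplus_{[l,r]}\alpha$ holds if $\alpha$ holds at $t$ after all time points outside $[t-l,t+r]$ have been emptied.

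A *3-valued stream* is a pair $(\mathbf I,\mathbf J)$ with $\mathbf I\subseteq\mathbf J$. It *entails* $\alpha$ at $t$ if every $\mathbf K$ with $\mathbf I\subseteq\mathbf K\subseteq\mathbf J$ satisfies $\alpha$ at $t$.

### 2.2. Words

Let $\Sigma$ be a finite nonempty set of atoms. A *word* is a finite sequence $w=w_1\ldots w_n$ of subsets of $\Sigma$. For words of equal length, $u\le v$ denotes pointwise inclusion. A language $L$ is *monotone* if $u\in L$ and $u\le v$ imply $v\in L$.

First-order sentences on words use the order of positions and a unary predicate for each atom. They define exactly the *star-free* languages (McNaughton and Papert, 1971). We keep sentences in negation normal form, and call a sentence *positive* if no unary predicate is negated.

**Definition 2.1.** Let $\mathit{tick},\mathit{tock}\notin\Sigma$. A stream over $\Sigma\cup\{\mathit{tick},\mathit{tock}\}$ is *clocked* if its support is $[1,n+2]$ for some $n\geq0$, with $\mathit{tick}$ at exactly the odd points and $\mathit{tock}$ at exactly the even points of the support. Its *word* consists of its $\Sigma$-atoms at times $2,\ldots,n+1$. A formula *defines* $L$ if it holds at time $1$ in exactly those clocked streams whose word is in $L$.

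Nested windows can split a stream at the current time point. This gives them the power of first-order logic.

**Proposition 2.2.** *From a first-order sentence $\varphi$ one can compute a stream formula $\varphi^\circ$ defining the same language. If $\varphi$ is positive, then $\varphi^\circ$ contains no negation.*

*Proof.* We ensure the following for all $x<y$ in the support of a clocked stream. The restriction of the stream to $[x,y]$ satisfies $\varphi^\circ$, at any point of $[x,y]$, if and only if the letters strictly between $x$ and $y$ satisfy $\varphi$.

Put $\mathit{two}=\Diamond\mathit{tick}\wedge\Diamond\mathit{tock}$ and $\mathit{one}=\Box\mathit{tick}\vee\Box\mathit{tock}$. The formulas
$$\mathit{inner}=\boxplus_{[1,0]}\mathit{two}\wedge\boxplus_{[0,1]}\mathit{two},\qquad \mathit{outer}=\boxplus_{[1,0]}\mathit{one}\vee\boxplus_{[0,1]}\mathit{one}$$
hold at exactly the interior points and exactly the end points of $[x,y]$, respectively.

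We use induction on quantifier rank. Truth and falsity are translated by $\top$ and $\mathit{tick}\wedge\mathit{tock}$, and the translation commutes with $\wedge$ and $\vee$.

Consider a formula $\psi(z)$. Split each of its quantifiers into the three ranges before, at, and after $z$, and separate the ranges by distributivity. This writes $\psi(z)$ as an $\wedge,\vee$-combination of literals at $z$, sentences about the word before $z$, and sentences about the word after $z$. Quantifier rank does not increase, and positivity is preserved. Obtain $\psi'$ by replacing each sentence $\chi$ about the left part with $\boxplus_{[\infty,0]}\chi^\circ$, and each sentence $\chi$ about the right part with $\boxplus_{[0,\infty]}\chi^\circ$. Then
$$(\exists z\,\psi)^\circ=\Diamond(\mathit{inner}\wedge\psi'),\qquad(\forall z\,\psi)^\circ=\Box(\mathit{outer}\vee\psi')$$
have the required meaning. ∎

### 2.3. Kleene Evaluation

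> From now on, a *circuit* is built from gates that output 1 when at least a prescribed number of their input wires carry 1. Repeated wires are allowed. The leaves are constants, variables, and negated variables.

A circuit is *monotone* if no variable is negated. Its *size* is its number of nodes and wires, its *depth* is the largest number of gates on a path, and its *fan-in* is the largest number of wires entering a gate. Circuits for words of length $n$ have a variable $p_i$ for each $p\in\Sigma$ and $1\le i\le n$.

*Monotone* $\mathrm{TC}^0$ consists of the languages with monotone circuits of constant depth and polynomial size. *Monotone* $\mathrm{AC}^0$ is defined likewise, using only conjunctions and disjunctions. No uniformity is assumed.

**Definition 2.3.** To evaluate a circuit on a pair $u\le v$, give $p_i$ the value 1 if and only if $p\in u_i$, and give $\neg p_i$ the value 1 if and only if $p\notin v_i$. The circuit is *exact* for $L$ at length $n$ if, for all $u\le v$ of that length, it outputs 1 precisely when every $w$ with $u\le w\le v$ belongs to $L$.

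Output 1 means "true" in Kleene's logic. Negations above the leaves add nothing, since De Morgan's laws hold in that logic. If $\alpha$ defines $L$, then an exact circuit computes 3-valued entailment of $\alpha$ on clocked streams of the given length.

**Example 2.4.** The circuit $(p_1\wedge p'_1)\vee(p_1\wedge\neg p'_1)$ tests whether the first letter contains $p$. It is not exact, because it outputs 0 when $u_1=\{p\}$ and $v_1=\{p,p'\}$. The equivalent circuit $p_1$ is exact.

The next observation is a simple form of the connection between hazard-free and monotone circuits found by Ikenmeyer et al. (2019).

**Proposition 2.5.** *Let $L$ be monotone. Every monotone circuit computing $L$ is exact for $L$. Every exact circuit for $L$ yields a monotone circuit computing $L$ of no greater size or depth.*

*Proof.* All words between $u$ and $v$ lie in $L$ if and only if $u\in L$. This proves the first claim. For the second, fix $v=\Sigma\ldots\Sigma$, which sets every negated variable to 0. ∎

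For comparison with our lower bound, we record the usual divide-and-conquer construction.

**Proposition 2.6.** *Every monotone regular language has monotone circuits of polynomial size and depth $O(\log n/\log\log n)$. For each fixed $j\ge1$, it has monotone circuits of size $2^{O(n^{1/j})}$ and depth $O(j)$. Conjunctions and disjunctions suffice.*

*Proof.* Take an automaton for the language. Associate with position $i$ the Boolean matrix of transitions on letters contained in $w_i$. Its entries are monotone functions of $w_i$, and by monotonicity of the language the product of these matrices determines membership. An entry of a product of $b$ matrices is a disjunction of $2^{O(b)}$ conjunctions. Multiply along a $b$-ary tree, with $b=\lceil\log_2 n\rceil$ or $b=\lceil n^{1/j}\rceil$. ∎

## 3. Paths and Tubes

In this section we show that shallow monotone circuits cannot distinguish a path that crosses from height 0 to height 1 from a narrow tube that permits no such crossing.

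**Definition 3.1.** A *curve* of length $q\ge1$ is a sequence $z=(z_0,\ldots,z_q)$ of integers. Its indices are called *layers*, and its *amplitude* is $\max_i|z_i|$. It is a *loop* if $z_0=z_q=0$. For a loop $z$, the curve $z^\uparrow$ is obtained by changing the last value to 1.

A *picture* of length $q$ is a set of *edges* $(i,a,b)$ with $1\le i\le q$ and $a,b\in\mathbb Z$. Such an edge leads from height $a$ in layer $i-1$ to height $b$ in layer $i$. The *path* of a curve $x$ is
$$P(x)=\{(i,x_{i-1},x_i)\mid1\le i\le q\}.$$
The *tube* $N(y)$ of a curve $y$ consists of all edges $(i,a,b)$ such that
$$a-y_{i-1}\in[-2,3],\qquad b-y_i\in[-2,3],\qquad\text{and}\qquad a\le y_{i-1}\text{ implies }b\le y_i.$$
For a loop $z$ we put $Y(z)=P(z^\uparrow)$.

Circuits on pictures have one variable per edge. Given distributions $\mu,\nu$ on loops of the same length, the *error* of a circuit $C$ is
$$\operatorname{err}_{\mu,\nu}(C)=\Pr_{z\sim\mu}[C(Y(z))=0]+\Pr_{z\sim\nu}[C(N(z))=1].$$

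**Example 3.2.** Let $\mu_0$ be uniform on the loops $(0,0,0)$ and $(0,1,0)$, and let $\nu_0$ be concentrated on $(0,0,0)$. The two pictures $Y(z)$ are disjoint, so every variable has error at least $1/2$. Every constant has error 1.

The following lemma removes one layer of gates.

**Lemma 3.3.** *Let $k,m\ge1$, and let $\mu,\nu$ be distributions on loops of length $q$ and amplitude at most $k$. There are distributions $\mu',\nu'$ on loops of length $m^2(q+1)+1$ and amplitude at most $k+2$ with the following property. For every $S\geq1$ and every monotone circuit $C$ of depth at most $j+1$ and fan-in at most $S$, there is a monotone circuit $C'$ of depth at most $j$ and fan-in at most $S$ such that*
$$\operatorname{err}_{\mu,\nu}(C')\le\operatorname{err}_{\mu',\nu'}(C)+\frac{16k\log_2(2S)}m.$$

*Proof.* **Neighbouring loops.** For $0\le s\le k$, let $z^{[s]}$ be the loop obtained by truncating the values of $z$ to $[-s,s]$. Thus $z^{[0]}$ is the zero loop $\mathbf 0$, and $z^{[k]}=z$.

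Define a distribution $\lambda$ on ordered pairs of loops as follows. Draw $z$ from $(\mu+\nu)/2$, draw $s$ uniformly from $\{1,\ldots,k\}$, and output $z^{[s-1]}$ and $z^{[s]}$ in uniformly random order. The two loops differ by at most 1 in every layer.

**The grid.** The new pictures have a first layer, then $m^2$ blocks of $q+1$ layers each, and a last layer. Index the blocks by $\{1,\ldots,m\}^2$ in lexicographic order. For each block, independently draw a pair $(z,\tilde z)\sim\lambda$.

For each row $r$ define a curve $x^r$, and for each column $c$ a curve $y^c$. Both start at 0. The curve $x^r$ ends at 1, and $y^c$ ends at 0. On block $(r',c')$, with its pair $(z,\tilde z)$, put
$$x^r=\begin{cases}z-1&r'<r,\\ z^\uparrow&r'=r,\\ z+2&r'>r,\end{cases}\qquad\qquad y^c=\begin{cases}z+1&c'<c,\\ z&c'=c,\\ z-1&c'>c.\end{cases}$$

For $0\le c\le m$, obtain $A_r^c$ from $P(x^r)$ by adding $Y(\tilde z)$ in each of the blocks $(r,1),\ldots,(r,c)$. For $0\le r\le m$, obtain $B_c^r$ from $N(y^c)$ by intersecting with $N(\tilde z)$ in each of the blocks $(1,c),\ldots,(r,c)$. Each block uses its own $\tilde z$. Then
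$$A_r^0\subseteq\cdots\subseteq A_r^m,\qquad B_c^0\supseteq\cdots\supseteq B_c^m.\tag{1}$$

Now choose $(r,c)$ uniformly from $\{1,\ldots,m\}^2$. The *context* consists of $(r,c)$ and the pairs of all the other blocks. For a picture $X$ of length $q$, obtain $A[X]$ from $A_r^{c-1}$, and $B[X]$ from $B_c^{r-1}$, by replacing the contents of block $(r,c)$ with $X$. Since all loops have the same end points, these two pictures depend only on $X$ and the context. If $(z,\tilde z)$ is the pair of block $(r,c)$, then
$$\begin{aligned}A[Y(z)]&=A_r^{c-1},&\quad A[Y(z)\cup Y(\tilde z)]&=A_r^c,\\ B[N(z)]&=B_c^{r-1},&\quad B[N(z)\cap N(\tilde z)]&=B_c^r.\end{aligned}\tag{2}$$

We claim that, for every $X$,
$$A[X]\subseteq B[X].\tag{3}$$
In a block $(r',c')\ne(r,c)$, the picture $A[X]$ is a union of paths $P(x)$, and $B[X]$ is an intersection of tubes $N(y)$. The possibilities are:

| block | $x$ | $y$ | range of $x-y$ |
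|---|---|---|---|
| $r'<r$ | $z-1$ | $z+1,\ z,\ \tilde z,\ z-1$ | $[-2,0]$ |
| $r'=r,\ c'<c$ | $z^\uparrow,\ \tilde z^\uparrow$ | $z+1$ | $[-2,0]$ |
| $r'=r,\ c'>c$ | $z^\uparrow$ | $z-1$ | $[1,2]$ |
| $r'>r$ | $z+2$ | $z+1,\ z,\ z-1$ | $[1,3]$ |

Moreover, $x-y=0$ in the first layer of the whole picture and of block $(r,c)$, and $x-y=1$ in the last layer of each. So every edge of $A[X]$ outside block $(r,c)$, including the connecting edges, has both differences in $[-2,0]$ or both in $[1,3]$. This proves (3).

**The new distributions.** Form $x^r$ and $y^c$ with $\mathbf 0$ in place of the loop $z$ of block $(r,c)$. Let $\mu'$ be the distribution of the loop $\bar x$ with $\bar x^\uparrow=x^r$, and let $\nu'$ be the distribution of $y^c$. Both loops have amplitude at most $k+2$, and
$$Y(\bar x)\subseteq A[Y(\mathbf 0)],\qquad B[N(\mathbf 0)]\subseteq N(y^c).$$
Call a context *good* if $C$ accepts $A[Y(\mathbf 0)]$ and rejects $B[N(\mathbf 0)]$. By monotonicity, the probability that the context is not good is at most $\operatorname{err}_{\mu',\nu'}(C)$.

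**The new circuit.** If $C$ computes a constant, take $C'$ to be that constant. Otherwise we may assume that the output of $C$ is a gate with threshold $\theta$, where $1\le\theta\le S$. Let $G(X)$ be the set of its input wires that carry 1 on the picture $X$, and put $h(X)=|G(X)|$. The map $G$ is monotone.

In a good context the set
$$\Delta=G(A[Y(\mathbf 0)])\setminus G(B[N(\mathbf 0)])$$
is nonempty. More precisely,
$$|\Delta|\ \ge\ \max\bigl\{h(A[Y(\mathbf 0)])-\theta+1,\ \ \theta-h(B[N(\mathbf 0)])\bigr\}.\tag{4}$$
Choose a wire uniformly from $\Delta$, let $g$ be the subcircuit feeding it, and put $C'(X)=g(A[X])$. In any other context let $C'$ be a constant, which has error 1. It remains to bound the expected error contributed by good contexts.

**Errors on paths.** We measure changes of $h$ relative to the distance from the threshold, using
$$\psi(u)=\int_0^u\frac{dt}{\frac12+|t-\theta+\frac12|}.$$
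This function is increasing, and $\psi(S)-\psi(0)\le2\ln(2S)$. For loops $z,\tilde z$ put
$$\delta(z,\tilde z)=\psi\bigl(h(A[Y(z)\cup Y(\tilde z)])\bigr)-\psi\bigl(h(A[Y(z)])\bigr)\ \ge 0.$$
By (1) and (2), these quantities telescope along each row. The column $c$ is uniform, and the pair of block $(r,c)$ is independent of the context. Hence, for a random context and an independent pair from $\lambda$,
$$\mathbb E\,\delta(z,\tilde z)\le\frac{2\ln(2S)}m.\tag{5}$$

Draw $z\sim\mu$ independently of the context and the chosen wire. Let $X_0,\ldots,X_{2k}$ be the sequence
$$Y(z^{[0]}),\quad Y(z^{[0]})\cup Y(z^{[1]}),\quad Y(z^{[1]}),\quad Y(z^{[1]})\cup Y(z^{[2]}),\quad\ldots,\quad Y(z^{[k]}).$$
Put $u_i=h(A[X_i])$ and
$$V=\sum_{i=1}^{2k}|u_i-u_{i-1}|,\qquad W=\sum_{i=1}^{2k}|\psi(u_i)-\psi(u_{i-1})|.$$
The sum $W$ consists of the terms $\delta(z^{[s-1]},z^{[s]})$ and $\delta(z^{[s]},z^{[s-1]})$ for $1\le s\le k$. In the definition of $\lambda$, the choice of $\mu$, of a given $s$, and of a given order has probability $1/(4k)$. So (5) gives
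$$\mathbb E\,W\le\frac{8k\ln(2S)}m.\tag{6}$$

Let $D=\frac12+|u_0-\theta+\frac12|$, and move along the real line through $u_0,u_1,\ldots,u_{2k}$. After a distance $v$, the denominator in the definition of $\psi$ is at most $D+v$. Therefore
$$W\ge\int_0^V\frac{dv}{D+v}=\ln(1+V/D).$$

Consecutive sets $G(A[X_i])$ are comparable under inclusion, so at most $V$ wires have different values on $A[Y(\mathbf 0)]$ and $A[Y(z)]$. In a good context, $D\le|\Delta|$ by (4). Over the choice of the wire, the probability that $C'(Y(z))=0$ is thus at most
$$\min\{1,V/D\}\le\log_2(1+V/D)\le W/\ln2.$$
By (6), errors on paths in good contexts contribute at most $8k\log_2(2S)/m$.

**Errors on tubes.** By (3), $C'(N(z))=1$ implies $g(B[N(z)])=1$. Since $g(B[N(\mathbf 0)])=0$, the chosen wire must then have different values on $B[N(\mathbf 0)]$ and $B[N(z)]$.

Repeat the preceding argument with $z\sim\nu$, with $B$, $N$ and $\cap$ in place of $A$, $Y$ and $\cup$, and with
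$$\delta(z,\tilde z)=\psi\bigl(h(B[N(z)])\bigr)-\psi\bigl(h(B[N(z)\cap N(\tilde z)])\bigr).$$
These quantities telescope along each column, so (5) and (6) hold again. In a good context we now have $D=\theta-h(B[N(\mathbf 0)])$, which is at most $|\Delta|$ by (4). The contribution is again at most $8k\log_2(2S)/m$.

The expected error of $C'$ therefore satisfies the claimed bound, and so does the error of some particular $C'$. ∎

**Theorem 3.4.** *Let $d\ge1$ and $m\ge2$. There is $q\le4m^{2d}-2$ with the following property. If a monotone circuit of depth at most $d$ and fan-in at most $S\geq1$ accepts $Y(z)$ and rejects $N(z)$ for all loops $z$ of length $q$ and amplitude at most $2d+1$, then*
$$2S\ge2^{m/(32d^2)}.$$

*Proof.* Start from Example 3.2 and apply Lemma 3.3 $d$ times. After $j$ applications the amplitude is at most $2j+1$. The lengths satisfy $q_0=2$ and $q_{j+1}+2\le m^2(q_j+2)$, so $q_d\le4m^{2d}-2$.

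The given circuit has error 0 on the last pair of distributions. Removing its $d$ layers gives a variable or a constant whose error on $\mu_0,\nu_0$ is at most
$$\frac{16\log_2(2S)}m\sum_{j=0}^{d-1}(2j+1)=\frac{16d^2\log_2(2S)}m.$$
By Example 3.2, this is at least $1/2$. ∎

## 4. Star-Free Languages

A tube meets each layer in only six consecutive heights, whatever its amplitude. These heights can be compared through their residues modulo 11. In this section we use that fact to encode pictures as words. We also attach a configuration of a cellular automaton to every height, so that the automaton controls how many heights are available.

### 4.1. The Construction

**Definition 4.1.** A *cellular automaton* is a map $f:\Gamma\times\Gamma\to\Gamma$, where $\Gamma$ is finite and contains a symbol $\bot$ with $f(\bot,\gamma)=f(\gamma,\bot)=\bot$ for all $\gamma$. It acts on nonempty strings by
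$$F(\xi_1\ldots\xi_\ell)=f(\xi_1,\xi_2)\ldots f(\xi_{\ell-1},\xi_\ell)\,\bot.$$
The *life* of $\xi$ is the least $j\ge0$ such that $F^j(\xi)$ begins with $\bot$. We call $f$ *nilpotent* if the lives of all strings have a common bound.

The first symbol of $F^j(\xi)$ depends only on the first $j+1$ symbols of $\xi\bot\bot\ldots$. The life of $\xi$ is at most $|\xi|$, and applying $F$ decreases a positive life by one. Consequently, if $f$ is not nilpotent, then for every $\ell\geq1$ some string of length $\ell$ has life $\ell$.

Definition 4.1 gives the usual notion of nilpotency for one-dimensional cellular automata with a two-cell neighbourhood and a spreading state. Kari (1992) proved that *it is undecidable whether such an automaton is nilpotent*.

**Example 4.2.** Let $\Gamma=\{1,\bot\}$ and $f(1,1)=1$. The string $1^\ell$ has life $\ell$, so $f$ is not nilpotent.

Given $f$, let $\Sigma$ consist of the atoms
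$$\mathit{cell},\qquad\mathit{sep},\qquad\mathit{edge}_{a,b},\qquad\mathit{sym}_{a,\gamma}\qquad(a,b\in\mathbb Z_{11},\ \gamma\in\Gamma).$$
We read $\mathit{sym}_{a,\gamma}$ as "track $a$ carries the symbol $\gamma$". For residues, write $b\succeq a$ if $b-a\in\{0,\ldots,5\}$. On any six consecutive residues this is a linear order.

A word is *overfull* if one of the following occurs.

- **(O1)** A position carries both $\mathit{cell}$ and $\mathit{sep}$.
- **(O2)** A position carries two different symbols on one track.
- **(O3)** The tracks carrying a symbol at some position are not contained in six consecutive residues.
- **(O4)** For some track $a$, some $1\le j\le5$ and some string $\xi$ with $1\le|\xi|\le j+1$, there are $|\xi|$ consecutive $\mathit{cell}$ positions spelling $\xi$ on track $a$, followed by a $\mathit{sep}$ position if $|\xi|\le j$. The first of them carries, on track $a+j$, a symbol other than the first symbol of $F^j(\xi)$.

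Each condition asserts the presence of one of finitely many patterns of atoms. So being overfull is expressed by a positive sentence.

A word is *well formed* if it is not overfull, each position carries $\mathit{cell}$ or $\mathit{sep}$, and these marks divide it into nonempty blocks of cells numbered $0,\ldots,q$, with $q\ge1$, each followed by one separator.

In a well-formed word, a residue $a$ is a *vertex* of a block if track $a$ carries a symbol at every position of the block, and the first symbol is not $\bot$. The *life* of the vertex is the life of the string so spelled. By (O3), the vertices of a block are linearly ordered by $\succeq$. By (O4), if $a$ and $a+j$ are vertices with $1\le j\le5$, then the string of $a+j$ is the image under $F^j$ of the string of $a$. Hence, for vertices $a,b$ of one block,
$$b\succeq a\iff\operatorname{life}(b)\le\operatorname{life}(a).\tag{7}$$

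**Definition 4.3.** A *route* in a well-formed word is a choice of vertices $b_i\succeq a_i$ in each block $i$, such that $b_0=0$, $a_q=1$, and the separator after block $i-1$ carries $\mathit{edge}_{a_{i-1},b_i}$ for $1\le i\le q$. The language $L_f$ consists of the overfull words and the well-formed words that have a route.

Thus a route follows edges between blocks and may descend within a block.

**Proposition 4.4.** *The language $L_f$ is monotone.*

*Proof.* Adding atoms to an overfull word leaves it overfull. If we add atoms to a well-formed word without making it overfull, then its blocks are unchanged by (O1). Its vertices and edges persist, and so does any route. ∎

### 4.2. Definability

The next proof uses the fact that reachability through order-preserving steps of bounded width is first-order. It is related to the treatment of constant-width mazes by Barrington et al. (1998).

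**Lemma 4.5.** *A first-order sentence defining $L_f$ can be computed from $f$. If $f$ is nilpotent, then $L_f$ is defined by a positive sentence.*

*Proof.* Among words that are not overfull, well-formedness is positive. It says that every position carries $\mathit{cell}$ or $\mathit{sep}$, the first carries $\mathit{cell}$, the last and some other position carry $\mathit{sep}$, and one of any two adjacent positions carries $\mathit{cell}$. It remains to express the existence of a route in well-formed words.

On those words $\mathit{cell}$ and $\mathit{sep}$ are complements of each other. So we can quantify over blocks, represented by their closing separators, and describe their boundaries and adjacency without negating an atom.

Suppose that every vertex has a *grade* in $\{0,\ldots,H\}$, such that within a block $b\succeq a$ holds exactly when the grade of $b$ is at least that of $a$. For $s,t\in\{0,\ldots,H\}$, let $E_{s,t}(i)$ say that some edge leads from a vertex of grade at most $s$ in block $i-1$ to a vertex of grade at least $t$ in block $i$. A route exists if and only if there are $s_0,\ldots,s_q$ such that:

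- $0$ is a vertex of grade $s_0$ in the first block;
- $1$ is a vertex of grade $s_q$ in the last block;
- $E_{s_{i-1},s_i}(i)$ holds for $1\le i\le q$.

For blocks $i<j$, let $Q^h_{s,t}(i,j)$ say that there are $s=s_i,\ldots,s_j=t$, linked by $E$ in this way, whose intermediate values are all smaller than $h$. Then $Q^0_{s,t}(i,j)$ says that $j=i+1$ and $E_{s,t}(j)$. We claim that $Q^{h+1}_{s,t}(i,j)$ holds if and only if either $Q^h_{s,t}(i,j)$ holds, or there are $i<i'\le j'<j$ with
$$Q^h_{s,h}(i,i')\ \wedge\ Q^h_{h,t}(j',j)\ \wedge\ \forall u\in[i',j')\ \exists u'\in(u,j']\ Q^h_{h,h}(u,u').\tag{8}$$

Given a sequence with an intermediate value $h$, let $i'$ and $j'$ be the first and last intermediate indices with that value. For $u\in[i',j')$ we have $s_u\le h$. Increasing the first subscript of $E$ preserves its truth, so we may start at $u$ with the value $h$ and follow the sequence until it next takes the value $h$. This gives (8). Conversely, repeated use of the last conjunct of (8) leads from $i'$ to $j'$, and the resulting sequences can be concatenated.

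By induction, $Q^{H+1}_{s,t}$ is expressed by a formula positive in $E$. So the existence of a route is expressed positively in the edge atoms and the statements "$a$ is a vertex of grade $s$ in block $i$".

For arbitrary $f$, grade a vertex by the number of vertices strictly below it in its block. Then $H=5$, and the grades are first-order definable. This proves the first assertion.

If all lives are at most $H$, grade a vertex $a$ by $H-\operatorname{life}(a)$ instead. This is permitted by (7). That a track is filled throughout a block is a positive condition. Its life is then determined by its first $H$ symbols, or by the whole string if the block is shorter. Each value of the life is therefore a finite disjunction of positive patterns. This proves the second assertion. ∎

### 4.3. Lower Bounds and Undecidability

**Lemma 4.6.** *Suppose that $f$ is not nilpotent, and let $d,n\ge1$. Every monotone circuit of depth at most $d$ computing $L_f$ at length $n$ has size at least*
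$$\frac{2^{m/(32(d+1)^2)}}{4(4d+13)^2},\qquad\text{where }m=\left\lfloor\tfrac13\,n^{1/(2d+2)}\right\rfloor.\tag{9}$$

*Proof.* We may assume $m\ge2$, since otherwise (9) is smaller than 1. Take $q$ from Theorem 3.4 for depth $d+1$. Put $K=2d+6$ and $\ell=2K+1=4d+13$. For loops $z$ of amplitude at most $2d+3$, the pictures $Y(z)$ and $N(z)$ use only heights in $[-K,K]$.

Choose a string $\xi$ of length $\ell$ and life $\ell$. For $a\in[-K,K]$, put $\xi^a=F^{a+K}(\xi)$. None of these strings begins with $\bot$.

Encode a picture $X$ of length $q$, with heights in $[-K,K]$, by a word with $q+1$ blocks of $\ell$ cells, each followed by a separator. For every $(i,a,b)\in X$:

- write $\xi^a$ on track $a\bmod11$ of block $i-1$;
- write $\xi^b$ on track $b\bmod11$ of block $i$;
- put $\mathit{edge}_{a\bmod11,\,b\bmod11}$ on the separator between them.

The length of this word is
$$(q+1)(\ell+1)\le4(4d+14)m^{2d+2}\le(3m)^{2d+2}\le n.$$
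Bring it to exactly $n$ by lengthening the last block and padding its strings with $\bot$. Padding commutes with $F$.

The encoding of $Y(z)$ is well formed, and the residues of $z^\uparrow$ form a route in it.

In the encoding of $N(z)$, the heights used in block $i$ lie in $[z_i-2,z_i+3]$. Their residues are distinct, $\succeq$ agrees with their order as integers, and $\xi^{a+j}=F^j(\xi^a)$. So none of (O1)–(O4) occurs. A route would start at height $0=z_0$. By the definition of a tube, it would have height at most $z_i$ in every block $i$. It therefore cannot end at height $1>z_q$, and the encoding of $N(z)$ is not in $L_f$.

Each variable of the encoding is a constant or a disjunction of at most $2\ell^2$ edge variables. A circuit of size $S$ for $L_f$ thus gives a circuit on pictures of depth at most $d+1$ and fan-in at most $2\ell^2S$. Theorem 3.4 yields $4\ell^2S\ge2^{m/(32(d+1)^2)}$. ∎

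Our two main theorems follow.

**Theorem 4.7.** *There is a monotone star-free language $L$, defined on clocked streams by a stream formula, with the following properties.*

1. *For every fixed $d\geq1$, monotone threshold circuits of depth $d$ for $L$ have size $2^{\Omega(n^{1/(2d+2)})}$. In particular, $L$ is not in monotone $\mathrm{TC}^0$.*
2. *For monotone threshold circuits of polynomial size, depth $\Theta(\log n/\log\log n)$ is necessary and sufficient.*

*The same statements hold for circuits that are exact for $L$.*

*Proof.* Let $L=L_f$ for the automaton of Example 4.2. It is monotone by Proposition 4.4, star-free by Lemma 4.5, and defined by a stream formula by Proposition 2.2. Lemma 4.6 gives the first statement.

If the size is polynomial and $d\le\log_2 n$, then (9) forces $n^{1/(2d+2)}=O(\log^3n)$. Hence $d=\Omega(\log n/\log\log n)$. Proposition 2.6 gives the matching upper bound, and Proposition 2.5 transfers both statements to exact circuits. ∎

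**Theorem 4.8.** *Let a monotone star-free language $L$ be given by a first-order sentence, a finite automaton, or a stream formula defining it on clocked streams. Each of the following properties is undecidable:*

1. *$L$ belongs to monotone $\mathrm{AC}^0$;*
2. *$L$ belongs to monotone $\mathrm{TC}^0$;*
3. *$L$ has exact circuits of constant depth and polynomial size;*
4. *$L$ is defined by a stream formula without negation.*

*Proof.* All three presentations of $L_f$ can be computed from $f$, by Lemma 4.5 and Proposition 2.2.

If $f$ is nilpotent, then the same two results give property 4. Property 4 implies property 1: on clocked streams of a fixed length, unfold $\Diamond$ and $\Box$ into disjunctions and conjunctions over the current window. Property 1 implies property 2, which is equivalent to property 3 by Proposition 2.5. So all four properties hold.

If $f$ is not nilpotent, then Lemma 4.6 excludes property 2, and hence all four. A decision procedure for any of them would therefore decide nilpotency, contradicting Kari's theorem. ∎

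## 5. Level Mappings

We now return to programs. Let $\alpha$ define a nonempty monotone language $L$, and let $\mathscr P_\alpha$ consist of the single rule
$$\Box\bigwedge_{p\in\Sigma}p\ \leftarrow\ \alpha,$$
evaluated at time 1.

For this program and a data stream $\mathbf D$, the Fitting operator of Antić (2020) has the following form. The stream $\Phi(\mathbf K,\mathbf I)$ consists of $\mathbf D$, together with all atoms of $\Sigma$ throughout the support of $\mathbf K$ if $(\mathbf K,\mathbf I)$ entails $\alpha$. An *answer stream* is a model $\mathbf I\supseteq\mathbf D$ of the rule that equals the least fixed point of $\Phi(\,\cdot\,,\mathbf I)$. The successive rounds of the iteration from $\emptyset$ form a level mapping.

Let $\mathbf D$ be clocked with word $w$, and let $\mathbf D^+$ be the result of filling its support with $\Sigma$. The first round produces $\mathbf D$, and every round stays below $\mathbf D^+$. So any answer stream $\mathbf I$ lies between the two. By monotonicity of $L$, the pair $(\mathbf D,\mathbf I)$ then entails $\alpha$ exactly when $w\in L$. The unique answer stream is therefore $\mathbf D^+$ if $w\in L$, and $\mathbf D$ otherwise. It has at most two levels.

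As the target of a translation we take finite ground programs with *cardinality rules* (Simons et al., 2002),
$$p\leftarrow\theta\le\{l_1,\ldots,l_k\},$$
where the $l_i$ are atoms or default-negated atoms, possibly repeated. Normal rules are the case $\theta=k$. The *reduct* $\Pi^M$ replaces each negated atom of $\Pi$ by its truth value in $M$. Identify a word $w$ with the set of facts $p_i$ such that $p\in w_i$. A set $M$ is an *answer set* of $\Pi\cup w$ if it is the least model of $\Pi^M\cup w$. It has *at most $d$ levels* if $d$ parallel rounds of rule application in $\Pi^M$, starting from $w$, produce $M$. The size $|\Pi|$ counts occurrences of atoms.

**Definition 5.1.** A program $\Pi$, possibly with auxiliary atoms, *translates* $\mathscr P_\alpha$ at length $n$ if, for every word $w$ of length $n$, the program $\Pi\cup w$ has exactly one answer set, and the atoms $p_i$ in it spell the word of the answer stream for $w$. The translation has at most $d$ levels if all these answer sets do.

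Default negation is unrestricted here. Nevertheless, a translation always contains a monotone circuit.

**Lemma 5.2.** *Let $d\ge1$. A translation $\Pi$ at length $n$ with at most $d$ levels yields a monotone circuit for $L$ of depth at most $2d+1$ and size $O(d(|\Pi|+n))$. Conversely, a monotone circuit for $L$ of depth $d$ and size $S$ yields a translation of size $O(S+n)$ with at most $2d+1$ levels.*

*Proof.* Let $w^+$ be the word containing every atom at every position, and let $M$ be the answer set of $\Pi\cup w^+$. Note that $w^+\in L$.

If $w\in L$, then the answer set of $\Pi\cup w$ contains $w^+$. It is therefore also an answer set of $\Pi\cup w^+$, and so equals $M$. Thus $\Pi^M$ derives $w^+$ from $w$ within $d$ rounds.

Conversely, suppose that $\Pi^M$ derives $w^+$ from $w$. Then the least model of $\Pi^M\cup w$ is $M$, so $M$ is the answer set of $\Pi\cup w$. If $w\notin L$, Definition 5.1 would give $w=w^+\in L$, a contradiction.

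So $w\in L$ if and only if the fixed negation-free program $\Pi^M$ derives $w^+$ from $w$ within $d$ rounds. Unfold each round into a threshold gate for each rule and a disjunction for each atom. A final conjunction over all $p_i$ completes the circuit.

For the second assertion, introduce an atom and a rule for each gate, and let the output atom imply every $p_i$. This program has no negation, so its answer set is its least model. The first $d$ rounds evaluate the circuit. If it accepts, one more round derives $w^+$, and $d$ further rounds update the gates. ∎

**Theorem 5.3.** *There is a one-rule stream program $\mathscr P_\alpha$ which, on every clocked data stream, has a unique answer stream with at most two levels, and whose translations in the sense of Definition 5.1 satisfy the following.*

1. *For every fixed $d\geq1$, translations with at most $d$ levels have size $2^{\Omega(n^{1/(4d+4)})}$.*
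2. *For translations of polynomial size, $\Theta(\log n/\log\log n)$ levels are necessary and sufficient.*

*Moreover, given a formula $\alpha$ defining a nonempty monotone language, it is undecidable whether $\mathscr P_\alpha$ has translations of polynomial size with a bounded number of levels.*

*Proof.* Apply Lemma 5.2 to Theorems 4.7 and 4.8. The languages $L_f$ used there are nonempty and contain $w^+$ at every positive length, since $w^+$ is overfull. ∎

## 6. Conclusion

Three-valued entailment of stream formulas cannot in general be replaced by Kleene evaluation of polynomial size and constant depth. The obstruction already appears for a monotone body on finite clocked streams, where entailment itself is easy to compute. Neither arithmetic on time points nor unweighted counting removes it, and no algorithm recognizes the bodies for which it occurs. Independently of logic programming, the separation of Ajtai and Gurevich holds within the star-free languages, in exponential form and against threshold gates.

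Our formulas use nested unbounded windows, and we have not determined what happens for monotone bodies with bounded windows only. The lower bound also does not cover thresholds with weights written in binary, because Lemma 3.3 depends on the logarithm of the total weight. Finally, we leave open whether every regular language in monotone $\mathrm{AC}^0$ has a positive first-order definition with order and modular predicates. By Theorem 4.8, no characterization of this class can yield a decision procedure.
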